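# Mean-Field Controllability of Heterogeneous Markov Chains Under a Common Input: A Chromatic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ species of agents that move on a finite directed graph as continuous time Markov chains. All agents receive the same nonnegative inputs, one per edge, and each species multiplies them by its own fixed positive gains. We prove that the $K$ Kolmogorov forward equations are simultaneously controllable between all strictly positive distributions if and only if the graph is strongly connected, no two species have the same gain vector, and $K$ is smaller than the *arc-chromatic number* of the graph. For three species, deciding controllability is therefore coNP-complete. The same threshold governs finite swarms on strongly connected graphs. With $N$ agents per species, bounded inputs and full state feedback, the worst-case expected time to reach a prescribed configuration is polynomial in $N$ below the threshold, and at least exponential otherwise. Finally, suppose that agents differ only in a clock speed that ranges over a compact subset of $(0,\infty)$. Then, on any strongly connected graph, every continuous profile of target distributions that leaves one vertex empty can be approximated uniformly.

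## I. INTRODUCTION

Mean-field models allow a large swarm to be controlled without addressing its members. A supervisor broadcasts transition rates, the agents switch randomly between tasks, and their distribution obeys a Kolmogorov forward equation. Real swarms, however, contain several kinds of agents. They respond differently to the same signal, and one usually wants to send them to different places. This raises the question of how many populations a single broadcast can steer.

For one population, Elamvazhuthi, Deshmukh, Kawski and Berman [1] proved global controllability between strictly positive distributions on every strongly connected graph. Boundary targets and decentralized stabilization were developed in [2], [3], and minimum transfer times under norm constraints on the generator were recently computed in [4]. Steering non-identical systems with one input has been studied for Bloch equations [5], wheeled robots [6] and quantum systems [7]. Those dynamics are reversible, and the results rest largely on Lie algebraic arguments. A forward equation with nonnegative rates is irreversible. Work on random populations [8], [9] does treat irreversible dynamics, but it asks whether identical agents can all be brought into a target set. We know of no controllability criterion for several Markov populations that share their inputs.

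This paper makes three contributions, all for strictly positive gains.

1. We characterize simultaneous controllability on the interior of the state space, for every graph and any number $K$ of species (Theorem IV.10). Besides strong connectivity and distinct gain vectors, the only condition is that the edges *cannot* be colored with $K$ colors so that consecutive edges differ. The case $K=1$ is the theorem of [1].
2. For finite swarms on strongly connected graphs, with bounded inputs and full state feedback, the coloring condition alone separates polynomial from exponential steering time (Theorem IV.12).
3. When agents differ only in clock speed, one vertex left empty by the target removes the obstruction on any strongly connected graph. Uniform approximate steering is then possible even for a compact continuum of positive speeds (Theorem IV.13).

The proof in [1] chains small local motions. For $K\ge2$ such motions are unavailable on an open set of states (Proposition IV.15), so our argument is global: we run the target backward until a vertex empties, and then use that vertex as working space.

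Several ingredients are borrowed. Arc colorings and their description by set systems come from [10], [11]. The reversal of an edge in Lemma IV.3 is known in semigroup theory [12], and we use Wilson's theorem on sliding puzzles [13]. Repeating a rare event to separate nearby rates is the amplification idea of the coin problem [14]. Our backward step is analogous to the push-out moves used in the embedding problem for stochastic matrices [15].

## II. NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops, with $\mathcal V=\{1,\dots,M\}$ and $M\ge2$. An edge $e=(i,j)$ has source $S(e)=i$ and target $T(e)=j$. Forgetting directions gives the simple undirected graph $\bar{\mathcal G}$, and the words *adjacent* and *neighbor* refer to $\bar{\mathcal G}$. The graph $\mathcal G$ is *bidirected* if $\mathcal E$ is symmetric.

An *arc coloring* is a map $c$ on $\mathcal E$ such that $c(e)\ne c(e')$ whenever $T(e)=S(e')$. The *arc-chromatic number* $\vec\chi(\mathcal G)$ is the least number of colors in an arc coloring. Let $\chi$ denote the ordinary chromatic number. Giving each edge the color of its source shows that
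$$\vec\chi(\mathcal G)\le\chi(\bar{\mathcal G})\le M. \tag{1}$$

We write $\boldsymbol\delta_v$ for the unit vectors of $\mathbb R^M$, and $\mathcal P(\mathcal V)$ for the probability simplex. For distinct vertices $i,j$, set $\mathbf B_{(i,j)}=(\boldsymbol\delta_j-\boldsymbol\delta_i)\boldsymbol\delta_i^T$. This matrix satisfies $\mathbf B_{(i,j)}^2=-\mathbf B_{(i,j)}$.

## III. PROBLEM FORMULATION

Species $k\in\{1,\dots,K\}$ has a *gain vector* $\mathbf a^k\in(0,\infty)^{\mathcal E}$. Let $\underline a$ and $\bar a$ be the smallest and largest of all gains. Under inputs $u_e(t)\ge0$, an agent of species $k$ crosses the edge $e$ at rate $a_e^ku_e(t)$. The distributions of the species satisfy
$$\dot{\mathbf x}^k=\sum_{e\in\mathcal E}u_e(t)\,a_e^k\,\mathbf B_e\mathbf x^k,\qquad k=1,\dots,K. \tag{2}$$
The *state* is $X=(\mathbf x^1,\dots,\mathbf x^K)\in\mathcal X:=\mathcal P(\mathcal V)^K$, and we abbreviate (2) as $\dot X=\sum_eu_ef_e(X)$. Inputs are nonnegative, measurable and locally bounded. The set ${\rm int}(\mathcal X)$ consists of the states whose entries are all positive.

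**Definition III.1.** System (2) is *globally controllable* if any point of ${\rm int}(\mathcal X)$ can be steered to any other in any prescribed time $T>0$. It is *approximately controllable* if the reachable set of every point of ${\rm int}(\mathcal X)$ is dense in $\mathcal X$.

**Problem III.2.** Find all graphs and gains for which (2) is globally controllable.

Next, consider $N$ agents of each species. Their empirical distributions form a jump process $Z(t)$ on the set $\mathcal X_N$ of states with entries in $\frac1N\mathbb Z$. A *strategy* is a predictable input with $u_e\ge0$ and $\sum_eu_e\le1$. It may depend on the whole history of the swarm. With $\tau_Y$ the hitting time of $Y$, define
$$T_N=\max_{X,Y\in\mathcal X_N}\ \inf_{\text{strategies}}\mathbb E_X[\tau_Y].$$

**Problem III.3.** Determine when $T_N$ grows polynomially in $N$.

Finally, let the species be indexed by a clock speed $\theta$ in a compact set $\Theta\subset(0,\infty)$:
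$$\partial_t\mathbf x(t,\theta)=\theta\sum_{e\in\mathcal E}u_e(t)\mathbf B_e\mathbf x(t,\theta). \tag{3}$$

**Problem III.4.** Find target profiles that (3) can approach uniformly in $\theta$.

## IV. ANALYSIS

### A. Controllability

For a state $X$, let $A_v(X)=\{k:x_v^k>0\}$ be the set of species present at $v$. The vertex $v$ is *vacant* if this set is empty, and *occupied* otherwise. Let $r(X)$ be the number of occupied vertices, and let $\sigma(X)=\sum_v|A_v(X)|$. We call $X$ *locked* if
$$A_{S(e)}(X)\not\subseteq A_{T(e)}(X)\quad\text{for every }e\in\mathcal E.$$

**Lemma IV.1** (cf. [10], [11]). *A locked state exists if and only if $K\ge\vec\chi(\mathcal G)$.*

*Proof.* Given a locked state, choose $c(e)\in A_{S(e)}\setminus A_{T(e)}$. If $T(e)=S(e')$, then $A_{T(e)}$ contains $c(e')$ but not $c(e)$. Hence $c$ is an arc coloring.

Conversely, let $c$ be an arc coloring with values in $\{1,\dots,K\}$. Distribute species $k$ uniformly over the vertices that no edge of color $k$ enters. There are such vertices: the source of any edge of color $k$ is one, and all vertices qualify if the color is unused. The resulting state has $c(e)\in A_{S(e)}\setminus A_{T(e)}$ for every $e$. ∎

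A locked state has a neighborhood that no trajectory can enter.

**Proposition IV.2.** *Let $\mathcal E\neq\emptyset$, let $Y$ be locked, and define*
$$\Psi(X)=\sum_{(k,v):\,y_v^k=0}x_v^k+\sum_{k,v}(x_v^k-y_v^k)^2 .$$
*There are $\eta,\gamma>0$ such that $\nabla\Psi\cdot f_e\ge\gamma$ on $\{X\in\mathcal X:\Psi\le\eta\}$ for all $e$, and such that $\Psi>\eta$ at some interior state. No trajectory of (2) that starts in $\{\Psi\ge\eta\}$ enters $\{\Psi<\eta\}$.*

*Proof.* For $e=(i,j)$,
$$\nabla\Psi(Y)\cdot f_e(Y)=\sum_{k\in A_i(Y)\setminus A_j(Y)}a_e^k\,y_i^k>0 .$$
On $\mathcal X$ we have $\Psi(X)\ge\|X-Y\|_2^2$ and $\Psi(Y)=0$. The first assertion therefore holds for all small $\eta$, by continuity. Along a trajectory, $\Psi$ is absolutely continuous and $\dot\Psi\ge0$ at almost every time at which $\Psi\le\eta$. This gives the second assertion. ∎

We now prepare the converse. From here through Lemma IV.9, **$\mathcal G$ is strongly connected**.

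A *pulse* $P_e(t)$ applies $u_e=1$ for a time $t<\infty$, with all other inputs zero. It leaves the fraction $\exp(-ta_e^k)$ of species $k$ at $S(e)$ and moves the rest of that vertex's mass to $T(e)$. Write $X\leadsto Y$ if $Y$ lies in the closure of the set of states obtained from $X$ by finitely many pulses. This relation is transitive, because pulses are continuous maps.

For adjacent vertices $v,w$, the *flush* $F_{vw}$ is the map of $\mathcal V$ that sends $v$ to $w$ and fixes every other vertex. It acts on states by moving all mass accordingly. If $(v,w)\in\mathcal E$, then $F_{vw}=\lim_{t\to\infty}P_{(v,w)}(t)$.

**Lemma IV.3** (see [12, Sec. 2.3]). *If $(i,j)\in\mathcal E$, then $F_{ji}$ is a composition of flushes along edges of $\mathcal E$. Hence $X\leadsto F_{vw}X$ for all adjacent $v,w$.*

*Proof.* Take a simple directed cycle $v_0=i,\ v_1=j,\ \dots,\ v_m=v_0$. Flush along $(v_0,v_1)$, and then along $(v_{m-1},v_m),(v_{m-2},v_{m-1}),\dots,(v_1,v_2)$. The resulting map $g$ fixes the vertices off the cycle, permutes $v_2,\dots,v_m$ cyclically, and satisfies $g(v_1)=g(v_0)$. Thus $g^{m-1}=F_{ji}$. ∎

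Think of the contents of each occupied vertex as a labeled *pebble*. We may also put an empty pebble on a vertex. A *slide* is a flush that moves a pebble to an adjacent vertex with no pebble. The opposite slide undoes it. There are at most $M!$ arrangements of a given set of pebbles, so two arrangements joined by slides are joined by at most $M!$ slides.

**Lemma IV.4.** *Place $r$ labeled pebbles on distinct vertices of a connected undirected graph $\Gamma$.*

1. *Slides can bring the pebbles onto any prescribed set of $r$ vertices, in some order.*
2. *If $\Gamma$ is a cycle with more than $r$ vertices, any two arrangements with the same cyclic order are joined by slides.*
3. *Suppose that $\chi(\Gamma)>K\ge2$. Let $H$ be a smallest induced subgraph that is not $K$-colorable, and let $h$ be its number of vertices. If $r<h$, then any two arrangements are joined by slides, unless $\Gamma$ is a cycle and $r\ge3$. In particular, any two arrangements are joined when $r\le K$.*

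*Proof.* 1) It suffices to replace a covered vertex $v$ by an uncovered vertex $w$ in the covered set. On a path from $v$ to $w$, slide the last pebble to $w$. If that pebble was not at $v$, repeat with the vertex it has just left in place of $w$.

2) Slides on a cycle preserve cyclic order. By 1), both arrangements can be packed onto the same consecutive vertices. Moving the front pebble around to the rear, and then advancing every pebble by one step, rotates the labels.

3) By 1), we may assume that both arrangements lie in $H$. By minimality, $H$ is 2-connected and has minimum degree at least $K$. It is not bipartite.

Let $K\ge3$. Wilson's theorem [13] states that on a 2-connected non-bipartite graph with $h$ vertices, any two arrangements of $h-1$ labeled pebbles are joined by slides, unless the graph is a cycle or one exceptional graph on seven vertices. Both exceptions have vertices of degree two, so neither is $H$. Adding $h-1-r$ dummy pebbles proves the claim.

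Let $K=2$. Then $H$ is a chordless odd cycle, and 2) settles the case $r\le2$. If $\Gamma$ is not a cycle, some vertex outside $H$ is adjacent to $H$. Any pebble can be parked there and reinserted at any place in the cyclic order. Thus every cyclic order is attainable.

For the last assertion, note that $h>K$, and that $\Gamma$ can be a cycle only when $K=2$. ∎

Flushes treat all species alike. The following device tells them apart. Let $O\subset\mathcal V$, let $p,q\in O$ be distinct, and let $e=(i,j)\in\mathcal E$. A *gate* for $(O,p,q,e)$ is a pair $(\alpha,\beta)$ of compositions of flushes such that
$$\alpha(q)=i,\qquad\beta(i)=p,\qquad\beta(j)=q,$$
$$\alpha(v)\notin\{i,j\}\ \text{ and }\ \beta(\alpha(v))=v\quad\text{for all }v\in O\setminus\{q\}.$$
Suppose that all occupied vertices lie in $O$. Then applying $\alpha$, $P_e(t)$ and $\beta$ in turn has exactly one effect:
$$\text{the fraction }\exp(-ta_e^k)\text{ of species }k\text{ at }q\text{ is moved to }p. \tag{4}$$

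**Lemma IV.5.** *A gate for $(O,p,q,e)$ exists in each of the following cases:*

*(a) $q=i$, the vertex $p$ is adjacent to $i$, and $j\notin O$;*

*(b) $|O|\le K<\chi(\bar{\mathcal G})$.*

*Proof.* (a) Let $\alpha$ be the identity, and let $\beta$ be $F_{ip}$ followed by $F_{ji}$.

(b) Here $2\le|O|\le K<M$. Put a pebble on each vertex of $O$, named after that vertex. By Lemma IV.4, these pebbles can be rearranged at will.

If $i$ has a neighbor $l\ne j$, slide pebble $q$ to $i$ and pebble $p$ to $l$, leaving $j$ uncovered. Use the gate from (a), and then undo the slides.

Otherwise $j$ is the only neighbor of $i$. Let $\alpha$ slide pebble $q$ to $i$ and leave $j$ uncovered. To define $\beta$, regard the contents of $j$ as pebble $q$. All $|O|$ pebbles now lie in $\bar{\mathcal G}-i$. This graph is connected and not $K$-colorable, since we have only removed a leaf. By Lemma IV.4, slides inside it bring pebble $p$ to $j$. Apply $F_{ij}$, and then slide all pebbles back to their original vertices. ∎

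Given a gate, a state occupying only vertices of $O$, and a set $J$ of species, the corresponding *separation* moves all mass of the species in $J$ from $q$ to $p$. It is *ordered* if $a_e^k<a_e^l$ for all $k\in J$ and all species $l\notin J$ present at $q$.

**Lemma IV.6.** *If an ordered separation takes $X$ to $Y$, then $X\leadsto Y$.*

*Proof.* Choose $b>0$ with $a_e^k<b<a_e^l$ for all such $k$ and $l$. Repeat (4) $n=\lceil\exp(bt)\rceil$ times. A species with gain $a$ on the edge $e$ keeps the fraction $(1-\exp(-ta))^n$ at $q$. As $t\to\infty$, this tends to $0$ if $a<b$ and to $1$ if $a>b$. ∎

The next lemma is the backward step.

**Lemma IV.7.** *Suppose that $e=(i,j)\in\mathcal E$ and $\emptyset\ne A_i(Y)\subseteq A_j(Y)$. Then $Y=P_e(t)X$ for some $t>0$ and some state $X$ such that*
$$A_v(X)\subseteq A_v(Y)\ \text{ for all }v,\qquad\sigma(X)<\sigma(Y),\qquad r(X)\ge r(Y)-1 .$$

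*Proof.* Let
$$t=\min_{k\in A_i(Y)}\frac1{a_e^k}\log\Big(1+\frac{y_j^k}{y_i^k}\Big).$$
Put $x_i^k=\exp(ta_e^k)\,y_i^k$ and $x_j^k=y_i^k+y_j^k-x_i^k$, and keep all other entries of $Y$. Every entry is nonnegative, and no zero entry becomes positive. A species attaining the minimum disappears from $j$, and only $j$ can become vacant. ∎

Pulses, flushes and separations will be called *moves*. The following proposition is the core of the paper.

**Proposition IV.8.** *Suppose that $K<\vec\chi(\mathcal G)$. There is a number $L$, depending only on $M$ and $K$, such that for every $Y\in\mathcal X$ some sequence of at most $L$ moves takes every state to $Y$. If the gain vectors are pairwise distinct, all separations in the sequence can be chosen ordered.*

*Proof.* By (1), $\chi(\bar{\mathcal G})>K$. Call a state *sorted* if $\sigma=r=K$, that is, if the species are concentrated on $K$ different vertices.

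*Step 1: sorted targets.* Flush along a spanning tree, from the leaves inward, to gather all mass at one vertex. Suppose that each species is concentrated on one vertex and that $r<K$. Then some vertex $q$ holds at least two species. Choose a vacant vertex $p$, and let $O$ consist of $p$ and the occupied vertices. By Lemma IV.5(b), there is a gate for $(O,p,q,e)$ for every edge $e$. Separate a nonempty proper subset $J$ of the species at $q$. This increases $r$ by one.

If the gain vectors are distinct, choose $e$ so that $a_e^k$ is not constant over the species at $q$, and let $J$ consist of those with the least value. The separation is then ordered.

After $K-1$ separations the state is sorted. Lemma IV.4 now lets us slide it to any other sorted state, using part 1 if $K=1$ and part 3 otherwise.

*Step 2: reduction to sorted targets.* Let $\mu=2\sigma-r$, so that $0<\mu\le2KM$. We show that every unsorted $Y$ is obtained, by a bounded number of moves, from a state $X$ with $\mu(X)<\mu(Y)$. Induction then completes the proof. Slides are reversible and preserve $\mu$, so we may apply them to $Y$ freely. Note also that the backward step of Lemma IV.7 lowers $\mu$.

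*Case 1: no vertex is vacant.* By Lemma IV.1, $Y$ is not locked. Hence Lemma IV.7 applies to some edge.

*Case 2: some vertex is vacant, and some vertex $v$ holds at least two species.* Take a shortest path from $v$ to a vacant vertex, and advance the pebbles on its interior by one step. A neighbor $w$ of $v$ is now vacant. Define $X$ by moving one species from $v$ to $w$. This preserves $\sigma$ and increases $r$, and the flush $F_{wv}$ undoes it.

*Case 3: some vertex is vacant, and every pebble consists of a single species.* As $Y$ is not sorted, $r=\sigma>K$. If two adjacent pebbles have the same species, then Lemma IV.7 applies to an edge between them. We reduce to this situation. Let $H$ be a smallest induced subgraph of $\bar{\mathcal G}$ that is not $K$-colorable, with $h$ vertices.

If $r\ge h$, slide the pebbles so that they cover $H$. Their species cannot form a proper coloring of $H$, so two adjacent pebbles agree. This covers $K=1$, where $h=2$.

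If $r<h$ and $\bar{\mathcal G}$ is not a cycle, take two pebbles of the same species, which exist because $r>K$. Lemma IV.4(3) makes them adjacent.

It remains to treat $r<h$ when $\bar{\mathcal G}$ is a cycle. Then $K=2$ and $r\ge3$. If two cyclically consecutive pebbles have the same species, slide them together. Otherwise the species alternate. Choose an edge $e=(i,j)$ and number the species so that $a_e^1\le a_e^2$, with strict inequality if the gain vectors differ. Let $j,i,l,l'$ be consecutive vertices of the cycle. By Lemma IV.4(2), we may assume that $j$ is vacant and that $i,l,l'$ hold the species $2,1,2$, respectively.

Let $Y'$ be the state obtained by exchanging the contents of $i$ and $l$. Starting from $Y'$, apply $F_{li}$, and then separate $J=\{1\}$ from $q=i$ to $p=l$ through the gate of Lemma IV.5(a). This produces $Y$, and the separation is ordered if the gain vectors differ. Finally, $\mu(Y')=\mu(Y)$, and in $Y'$ the adjacent vertices $l,l'$ both hold species 2. ∎

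To pass from approximate to exact steering, we need a rank condition.

**Lemma IV.9.** *Suppose that the gain vectors are pairwise distinct, and that $K=1$ or $M\ge3$. Then the Lie algebra generated by the fields $f_e$ spans the tangent space at every point of ${\rm int}(\mathcal X)$.*

*Proof.* Let $\mathfrak a$ be the Lie algebra of $M\times M$ matrices with zero column sums. Restriction to the hyperplane $\sum_vx_v=1$ identifies it with the affine algebra $\mathfrak{gl}_{M-1}\ltimes\mathbb R^{M-1}$. Let $\mathfrak g\subseteq\mathfrak a^K$ be generated by the elements $\hat{\mathbf B}_e=(a_e^1\mathbf B_e,\dots,a_e^K\mathbf B_e)$.

For distinct $i,j,l$,
$$[\mathbf B_{(j,l)},\mathbf B_{(i,j)}]=\mathbf B_{(i,l)}-\mathbf B_{(i,j)}.$$
By induction along simple directed paths, the $\mathbf B_e$ generate every $\mathbf B_{(i,l)}$, and hence all of $\mathfrak a$. So $\mathfrak g$ projects onto each factor. Since $\mathfrak a$ contains the translations, this settles $K=1$.

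Let $M\ge3$, and let $\mathfrak s=\mathfrak{sl}_{M-1}\ltimes\mathbb R^{M-1}$. Then $[\mathfrak s,\mathfrak s]=\mathfrak s$. Fix $k\ne l$. Let $\mathfrak g_l$ be the ideal of elements of $\mathfrak g$ with zero $l$-th component. Its $k$-th projection $\mathfrak i$ is an ideal of $\mathfrak a$. We claim that $\mathfrak i\supseteq\mathfrak s$.

Choose $e$ with $a_e^k\ne a_e^l$. From $\mathbf B_e^2=-\mathbf B_e$ we get $({\rm ad}\,\mathbf B_e)^3={\rm ad}\,\mathbf B_e$. Thus, for $\mathbf C\in\mathfrak g$, the element
$$({\rm ad}\,\hat{\mathbf B}_e)^3\mathbf C-(a_e^l)^2\,({\rm ad}\,\hat{\mathbf B}_e)\mathbf C$$
lies in $\mathfrak g_l$, and its $k$-th component is $a_e^k\big((a_e^k)^2-(a_e^l)^2\big)[\mathbf B_e,\mathbf C^k]$. Hence $\mathfrak i\supseteq[\mathbf B_e,\mathfrak a]$.

The linear part of $\mathbf B_e$ has rank one, so it is not scalar. Therefore $\mathfrak i$ has an element with nonzero traceless linear part. Bracketing it with a suitable translation gives a nonzero translation in $\mathfrak i$, and then all translations lie in $\mathfrak i$. Simplicity of $\mathfrak{sl}_{M-1}$ proves the claim.

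An iterated bracket of the ideals $\mathfrak g_l$, over all $l\ne k$, vanishes in every factor but the $k$-th. In that factor it contains $\mathfrak s$, because $[\mathfrak s,\mathfrak s]=\mathfrak s$. So $\mathfrak g$ contains all translations of each species separately. ∎

We can now solve Problem III.2.

**Theorem IV.10.** *For any graph $\mathcal G$ and any positive gains, the following are equivalent.*

1. *System (2) is globally controllable.*
2. *System (2) is approximately controllable.*
3. *The graph $\mathcal G$ is strongly connected, the vectors $\mathbf a^1,\dots,\mathbf a^K$ are pairwise distinct, and $K<\vec\chi(\mathcal G)$.*

*When these hold, piecewise constant inputs that use one edge at a time suffice. Moreover, $X\leadsto Y$ for all $X,Y\in\mathcal X$, including boundary states.*

*Proof.* Clearly 1) implies 2). Suppose that 3) fails.

- If $\mathcal G$ is not strongly connected, some nonempty proper set of vertices has no outgoing edge. Its mass never decreases.
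- If $\mathbf a^k=\mathbf a^l$ with $k\ne l$, the set $\{\mathbf x^k=\mathbf x^l\}$ is invariant.
- If $\mathcal G$ is strongly connected and $K\ge\vec\chi(\mathcal G)$, then Lemma IV.1 and Proposition IV.2 give a nonempty open set that is unreachable from some interior state.

In each case 2) fails.

Now assume 3). Proposition IV.8, together with Lemmas IV.3 and IV.6, gives $X\leadsto Y$ for all states $X,Y$. Lemma IV.9 applies, since $K<M$ by (1).

Krener's theorem [16] states that if a family of smooth vector fields has full Lie rank, then the points reachable from a given point by finitely many forward flows form a set with nonempty interior. Apply it to the fields $-f_e$ on ${\rm int}(\mathcal X)$, starting at an interior target $Y$. We obtain a nonempty open set $\mathcal U$, each point of which is taken exactly to $Y$ by finitely many pulses.

Any initial state can be taken into $\mathcal U$ by finitely many pulses, and from there to $Y$. Since (2) has no drift, rescaling the inputs makes the total duration equal to $T$. ∎

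**Corollary IV.11.** *Let $\mathcal G$ be strongly connected, and let the gain vectors be pairwise distinct.*

1. *Two species are globally controllable if and only if $\bar{\mathcal G}$ is not bipartite.*
2. *If $\mathcal G$ is bidirected, then $K$ species are globally controllable if and only if*
$$\chi(\bar{\mathcal G})>\binom K{\lfloor K/2\rfloor}.$$
3. *The least number of vertices on which $K$ species can be globally controllable is $\binom K{\lfloor K/2\rfloor}+1$.*

*Proof.* Every vertex has an incoming and an outgoing edge. So in a locked state with $K=2$, each $A_v$ is a singleton, and locked states exist exactly when $\bar{\mathcal G}$ is bipartite. This proves 1).

For bidirected graphs, Poljak and Rödl [11] proved that $\vec\chi(\mathcal G)\le K$ if and only if $\chi(\bar{\mathcal G})\le\binom K{\lfloor K/2\rfloor}$. This proves 2). Adding edges cannot lower $\vec\chi$, so 3) follows by applying 2) to complete graphs. ∎

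### B. Finite Populations

In a finite swarm, feedback can exploit random fluctuations. This removes the need for distinct gains, but it does not remove the chromatic obstruction.

**Theorem IV.12.** *Let $\mathcal G$ be strongly connected, and let the gains be arbitrary positive numbers. There are constants $C,c>0$, depending only on $\mathcal G$ and the gains, for which the following hold.*

1. *If $K<\vec\chi(\mathcal G)$, then $T_N\le CN^C$ for all $N$.*
2. *If $K\ge\vec\chi(\mathcal G)$, then $T_N\ge\exp(cN)$ for all large $N$.*

*Proof.* 1) Fix $Y\in\mathcal X_N$, and take the sequence of moves from Proposition IV.8. We carry out each move exactly on the finite swarm.

For a flush along $e\in\mathcal E$, set $u_e=1$ until $S(e)$ is empty. For a pulse $P_e(t)$, do the same, but stop at time $t$ if that comes first. Either move takes expected time at most $(1+\log KN)/\underline a$. The remaining flushes are composed as in Lemma IV.3.

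For a separation, use a gate $(\alpha,\beta)$ fixed once and for all for the quadruple $(O,p,q,e)$, with $e=(i,j)$. While $q$ holds an agent whose species is in $J$, repeat the following round.

- Apply $\alpha$.
- Set $u_e=1$ until exactly one agent remains at $i$. If its species is not in $J$, continue until it leaves too.
- Apply $\beta$.

A round either moves one agent with species in $J$ from $q$ to $p$, or changes nothing. Put $t_0=\log(2KN)/\underline a$. A given agent at $i$ has a waiting time greater than $t_0$ with probability at least $(2KN)^{-\bar a/\underline a}$. Independently, all other agents at $i$ have waiting times below $t_0$ with probability at least $1/2$. Thus each round succeeds with probability at least $\frac12(2KN)^{-\bar a/\underline a}$. At most $KN$ successes are needed, so a separation takes polynomial expected time.

Implemented in this way, flushes and separations act deterministically on each agent, and pulses act independently on different agents. At the end of the sequence the agents are therefore independent, and those of species $k$ have law $\mathbf y^k$.

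If $N\mathbf y$ is integral, a multinomial vector with parameters $(N,\mathbf y)$ equals $N\mathbf y$ with probability at least $(N+1)^{-M}$ [17, Thm. 11.1.4]. Hence the sequence ends at $Y$ with probability at least $(N+1)^{-KM}$, whatever the initial configuration. It has at most $L$ moves, so repeating it until it succeeds proves 1).

2) Take a locked state and the corresponding $\Psi,\eta,\gamma$ from Proposition IV.2. A jump of species $k$ along $e=(i,j)$ occurs at rate $Nu_ea_e^kz_i^k$. It changes $N\Psi$ by $d_{e,k}+2/N$, where
$$d_{e,k}=\frac{\partial\Psi}{\partial x_j^k}-\frac{\partial\Psi}{\partial x_i^k},\qquad|d_{e,k}|\le5 .$$
Let $\lambda=\min\{1/7,\ \gamma/(49K\bar a)\}$ and $W=\exp(-\lambda N\Psi)$. Since $\exp(-s)-1\le-s+s^2$ for $|s|\le1$, the controlled generator satisfies
$$\mathcal L^uW\le NW\sum_eu_e\big(-\lambda\,\nabla\Psi\cdot f_e+49\lambda^2K\bar a\big).$$
The right side is nonpositive on $\{\Psi\le\eta\}$. On the complement, each jump multiplies $W$ by less than $3$, so there $\mathcal L^uW\le2K\bar aN\exp(-\lambda\eta N)$.

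For large $N$, the set $\mathcal X_N$ contains a state $X$ with $\Psi(X)\ge\eta$ and a state $Y$ with $\Psi(Y)\le\eta/2$. Dynkin's formula at time $t\wedge\tau_Y$ gives, for every strategy,
$$\exp(-\lambda\eta N/2)\,\mathbb P_X(\tau_Y\le t)\le(1+2K\bar aNt)\exp(-\lambda\eta N).$$
With $c=\lambda\eta/4$, it follows that $\mathbb P_X(\tau_Y\le2\exp(cN))\le1/2$ for large $N$. This proves 2). ∎

### C. A Continuum of Clock Speeds

By Corollary IV.11, the number of fully controllable species is at most logarithmic in $M$. For system (3), this limit disappears if the target leaves one vertex unused.

**Theorem IV.13.** *Let $\mathcal G$ be strongly connected, and let $\Theta\subset(0,\infty)$ be compact. Let $\mathbf y:\Theta\to\mathcal P(\mathcal V)$ be continuous, with $y_o\equiv0$ for some vertex $o$. For all $\varepsilon,T>0$ there is a piecewise constant input, using one edge at a time, such that every solution of (3) with values in $\mathcal P(\mathcal V)$ satisfies*
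$$\sup_{\theta\in\Theta}\|\mathbf x(T,\theta)-\mathbf y(\theta)\|_1<\varepsilon .$$
*If $\Theta$ has at least $\vec\chi(\mathcal G)$ points, the assumption $y_o\equiv0$ cannot be dropped.*

*Proof.* For the last assertion, place a locked state on $\vec\chi(\mathcal G)$ of the speeds, interpolate continuously, and use Proposition IV.2.

For the main assertion, states are now continuous profiles, and $\leadsto$ refers to the norm $\sup_\theta\|\cdot\|_1$. Pulses are nonexpansive in this norm. Flushes are uniform limits of compositions of pulses, because $\min\Theta>0$. A vertex is vacant if its mass vanishes for every $\theta$. Flushes gather all initial conditions at one vertex, uniformly, so it suffices to reach $\mathbf y$ from a gathered state. This is immediate if $M=2$, so let $M\ge3$.

*Step 1: a ring of transfers.* We find distinct vertices $z,w_1,\dots,w_n$, with $n\ge2$, that have the following property. Whenever $z$ is vacant, for any $t>0$ and any $s$ modulo $n$, one pulse and some flushes move the fraction $\exp(-t\theta)$ from $w_s$ to $w_{s-1}$ and change nothing else.

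Suppose that $\mathcal G$ has a simple directed cycle $z,w_1,\dots,w_n,z$ with $n\ge2$. Lemma IV.5(a), with $e=(w_n,z)$ and $p=w_{n-1}$, gives the transfer for $s=n$. The others follow by rotating the pebbles on this cycle before and after, as in Lemma IV.4(2).

Otherwise every edge lies on a cycle of length two, so $\mathcal G$ is bidirected. Take $n=2$ and a path $w_1,z,w_2$. Slide the pebble at $w_s$ to $z$, apply Lemma IV.5(a) with $e=(z,w_s)$ and $p=w_{s-1}$, and slide back.

On the coordinates $w_1,\dots,w_n$, the transfer has the matrix $\mathbf I+\exp(-t\theta)\mathbf C_s$, where $\mathbf C_s$ is the restriction of $\mathbf B_{(w_s,w_{s-1})}$.

*Step 2: stationary profiles.* Take positive integers $m_{sj}$, and put
$$q_s(\theta)=\sum_{j=0}^dm_{sj}\exp(-j\theta),\qquad\mathbf Q(\theta)=\sum_sq_s(\theta)\mathbf C_s .$$
Compose, in any fixed order, $m_{sj}$ copies of each transfer $\mathbf I+\exp(-(t+j)\theta)\mathbf C_s$. The product is
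$$\mathbf R_t(\theta)=\mathbf I+\exp(-t\theta)\big(\mathbf Q(\theta)+o(1)\big)\qquad(t\to\infty),$$
uniformly on $\Theta$.

For fixed $t>0$, the matrix $\mathbf R_t(\theta)$ is column stochastic, irreducible, positive on the diagonal and continuous in $\theta$. By compactness, its powers converge uniformly to $\boldsymbol\pi_t(\theta)\mathbf 1^T$, where $\boldsymbol\pi_t$ is its stationary distribution.

The expansion shows that $\mathbf Q\boldsymbol\pi_t\to0$ uniformly as $t\to\infty$. Since $(\mathbf Q\boldsymbol\pi)_s=q_{s+1}\pi_{s+1}-q_s\pi_s$, the vectors $\boldsymbol\pi_t$ converge uniformly to the probability vector
$$\pi_s(\theta)=\frac{1/q_s(\theta)}{\sum_{s'}1/q_{s'}(\theta)}. \tag{5}$$
Thus the total mass on $w_1,\dots,w_n$ can be redistributed, to any accuracy, in the proportions (5).

*Step 3: these proportions are dense.* Let $\boldsymbol\rho(\theta)$ be a continuous, strictly positive probability vector of length $n$. Put $\xi=1/(1+\exp\theta)$. Extend $1/\rho_s$, as a function of $\xi$, to a positive continuous function $g_s$ on $[0,1]$. Its Bernstein polynomials are
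$$(1+\exp(-\theta))^{-d}\sum_{j=0}^dg_s(j/d)\binom dj\exp(-j\theta),$$
and they converge uniformly to $1/\rho_s$ as $d\to\infty$.

Approximate the coefficients $g_s(j/d)\binom dj$ by positive rationals, and clear all denominators. Factors that do not depend on $s$ cancel in (5). Hence (5) approximates $\boldsymbol\rho$ uniformly.

Now let $y_{w_1},\dots,y_{w_n}$ be any continuous nonnegative functions, with sum $m$. For $\delta>0$, the choice $\rho_s=(y_{w_s}+\delta)/(m+n\delta)$ gives $|m\rho_s-y_{w_s}|\le n\delta$. So, while $z$ is vacant, the mass on the ring can be redistributed, to any accuracy, in any continuous way.

*Step 4: induction.* We induct on the number $r\le M-1$ of vertices occupied by the target. The case $r=1$ is gathering. If $r\ge2$, Lemma IV.4(1) lets us assume that $z$ is vacant and that at least two of the $w_s$ are occupied. Let $\mathbf y'$ be the profile obtained by collecting all mass of the ring at $w_1$. It occupies fewer vertices, so it is approximately reachable by induction. Steps 2 and 3 give $\mathbf y'\leadsto\mathbf y$. Rescaling time completes the proof. ∎

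For finitely many speeds, locked states account for every obstruction on a face of the state space.

**Corollary IV.14.** *Let $\mathcal G$ be strongly connected, and let $a_e^k=\theta_k$ with distinct $\theta_k>0$. Let $\mathcal F$ be a closed face of $\mathcal X$, given by a nonempty set of allowed vertices for each species. Then $X\leadsto Y$ for all $X\in\mathcal X$ and $Y\in\mathcal F$ if and only if $\mathcal F$ contains no locked state.*

*Proof.* Necessity is Proposition IV.2. Conversely, apply Lemma IV.7 repeatedly, starting at $Y$. The predecessors stay in $\mathcal F$, so none is locked, and $\sigma$ decreases at each step. We therefore arrive at a state with a vacant vertex, to which Theorem IV.13 applies. ∎

### D. Stabilization

For one species, strictly positive targets on a strongly connected graph can be stabilized by feedback. With two or more species this fails, even when (2) is globally controllable.

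**Proposition IV.15.** *Let $K\ge2$ and $\mathcal E\ne\emptyset$. There are a nonempty open set $\mathcal U\subset{\rm int}(\mathcal X)$ and a smooth function $\Phi$ with $\nabla\Phi\cdot f_e>0$ on $\mathcal U$ for all $e$. Consequently, no feedback with nonnegative values makes a point of $\mathcal U$ asymptotically stable.*

*Proof.* Denote the first two distributions by $\boldsymbol\xi$ and $\boldsymbol\zeta$. Put $\Phi=\sum_v\sqrt{\xi_v\zeta_v}$ and $s_v=\sqrt{\xi_v/\zeta_v}$. For $e=(i,j)$, differentiation gives
$$\nabla\Phi\cdot f_e=\tfrac12\,\zeta_i\,(s_j-s_i)\Big(a_e^2-a_e^1\,\frac{s_i}{s_j}\Big),$$
where $a_e^1,a_e^2$ are the gains of the two species. This is positive when $s_j/s_i\notin[\underline a/\bar a,\ \bar a/\underline a]$.

Let $\mathcal U$ be the open set on which this condition holds for all edges. It contains the interior states with $\boldsymbol\zeta$ uniform and $\xi_v$ proportional to $(2\bar a/\underline a)^{2v}$.

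Every $Y\in\mathcal U$ has states $X$ arbitrarily close to it with $\Phi(X)>\Phi(Y)$. A trajectory from such an $X$ that remains in $\mathcal U$ cannot converge to $Y$. ∎

## V. COMPUTATIONAL METHOD FOR CONTROLLER DESIGN

Under the conditions of Theorem IV.10, the proof of Proposition IV.8 is a design procedure.

1. Starting at the target, apply the backward reductions until the state is sorted. At most $2KM$ reductions are needed.
2. Gather the swarm at one vertex, and produce that sorted state with $K-1$ separations and some slides.
3. Apply the moves recorded in the first step, in reverse order.

Replacing flushes and separations by long finite pulse sequences gives any prescribed accuracy. The final correction to exact steering is the only nonconstructive step. The procedure detects applicable edges directly from the supports, and it does not need the value of $\vec\chi(\mathcal G)$. This matters, because testing controllability is hard.

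**Corollary V.1.** *Deciding whether (2) is globally controllable, given $\mathcal G$ and positive rational gains, is coNP-complete. This remains true for $K=3$, gains $a_e^k=k$, and connected bidirected planar graphs.*

*Proof.* Strong connectivity and distinctness of the gain vectors can be checked in polynomial time. An arc coloring with at most $K$ colors certifies failure of the remaining condition. So the problem is in coNP.

In the special case, Corollary IV.11 says that (2) is globally controllable exactly when $\bar{\mathcal G}$ is not 3-colorable. Three-colorability of connected planar graphs is NP-complete [18]. ∎

## VI. EXAMPLES

### A. Four-vertex graph

Take the bidirected chain $1,2,3,4$ simulated in [1], with two species of speeds $1$ and $2$. The target
$$\mathbf y^1=[\tfrac12\ \ 0\ \ \tfrac12\ \ 0]^T,\qquad\mathbf y^2=[0\ \ \tfrac12\ \ 0\ \ \tfrac12]^T$$
is locked. It has a neighborhood that no input can enter from outside.

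Now add the single edge $(1,3)$. The underlying graph contains a triangle, so the system becomes globally controllable. The following moves produce the target.

1. Gather all mass at vertex 2.
2. Separate species 1 to vertex 1, using Lemma IV.5(a) with $e=(2,3)$.
3. Apply $P_{(2,3)}(\frac12\log2)$ and then $F_{34}$. The second species now has distribution $\mathbf y^2$.
4. Apply $P_{(1,3)}(\log2)$. The first species now has distribution $\mathbf y^1$.

Only the last pulse needs the new edge.

### B. Grids and complete graphs

Rectangular grids, such as the nine-vertex graph of [1], are bipartite. However large they are, they do not support global controllability of two species. One added diagonal edge makes any two species with distinct gain vectors controllable. By (1) and the four color theorem, no planar graph supports four species.

On the complete graph with six vertices, four species are not controllable. Assigning a different pair of species to each vertex gives a locked state. With seven vertices, any four species with distinct gain vectors are controllable. The least numbers of vertices for $K=2,3,4,5,6$ are $3,4,7,11,21$.

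## VII. CONCLUSION

We have determined when one nonnegative broadcast input can steer several Markov populations with positive gains between arbitrary strictly positive distributions. Beyond strong connectivity and distinct gain vectors, the only obstruction is an arc coloring of the graph by the species. On strongly connected graphs, the same coloring separates polynomial from exponential steering time for finite swarms under bounded feedback. When agents differ only in clock speed, one unused vertex is enough to approximate any continuous target profile.

Several questions remain open. Gains that vanish on some edges, which model species confined to different subgraphs, are not covered. We have not optimized the exponent in Theorem IV.12, or the input effort as two gain vectors approach each other. In view of Proposition IV.15, it is also natural to ask exactly which multi-species targets admit a decentralized stabilizing feedback that vanishes at equilibrium.
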